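# Random Walks with Exactly Haar Eigenvalues That Never Mix in Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much eigenvalue tests, such as those of Sepehri (2019), can say about the mixing of a random walk on $SO(n)$, for odd $n\ge 3$. A Baire category argument gives a walk, started at the identity, whose eigenvalues have exactly the Haar distribution after every step. Yet its law after every step is carried by a set of Hausdorff dimension $(n-1)/2$, the smallest possible. No test based on the eigenvalues of independent runs has power above its size, although the total variation distance to Haar measure equals one forever. Such a walk cannot be reversible, but reversible examples exist if an arbitrarily small error in the eigenvalue law is allowed.

An explicit walk with exactly Haar eigenvalues needs order $n$ steps to mix even in the weak-$^*$ sense. Conversely, for fixed $n$, every walk with exactly Haar eigenvalues mixes at resolution $\varepsilon$ in $O(\alpha_r(1/\varepsilon))$ steps, for each level $\alpha_r$ of the inverse Ackermann hierarchy $\log,\log^*,\ldots$. By the first example, this bound cannot be replaced by a constant.

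## 1. Introduction

Sepehri (2019) proposed to assess the mixing of a random walk on the orthogonal group by running it many times and testing the outputs for uniformity. His first family of tests, $T_z^{(N)}$, extends a test of Coram and Diaconis (2003) and uses only the eigenvalues of the outputs. It was the most sensitive of the four tests compared on both of his benchmark walks. His second family, $U_{z,q}^{(N)}$, uses the eigenvalues of the ratios $g_ig_j^{-1}$.

A single distribution can have Haar eigenvalues without being uniform; it may even live on a maximal torus. A diagnostic, however, sees all convolution powers of the step distribution. The relevant question is whether a walk can show Haar eigenvalues at *every* step without being mixed, and for how long. The answer limits every improvement of the eigenvalue tests, whatever the weights or the sample size.

Earlier work gives finite separations. Pillai, Smith and Vaikuntanathan (2026) show that low-degree polynomials cannot distinguish Kac's walk from Haar measure after $n\,\mathrm{polylog}(n)$ steps, although mixing needs at least order $n^2$. Sepehri (2026) shows that the sampler of Jones, Osipov and Rokhlin (2011), which passed the tests after a few sweeps, needs at least order $n/\log n$ sweeps in Wasserstein distance and is singular for fewer than $n/2$. Known growth theorems suggest that such separations must be finite. In a simple Lie group, a Borel set of intermediate Hausdorff dimension that generates a dense subgroup gains dimension under products (Lindenstrauss and de Saxcé, 2015; de Saxcé, 2017), and Haar eigenvalues force positive dimension.

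This paper shows that, for odd $n\ge3$, the separation can be infinite in total variation. Section 2 characterizes the walks with exactly Haar eigenvalues and gives an explicit one with mixing time $n-1$. Section 3 contains the main result: there is such a walk all of whose convolution powers have dimension $(n-1)/2$. In particular, dimension growth for product sets has no counterpart for convolution powers. Section 4 treats the second family of tests at a fixed sample size, and reversible walks with nearly Haar eigenvalues. Section 5 shows that exactly Haar eigenvalues do force weak-$^*$ mixing, in a time that for fixed $n$ barely depends on the resolution. Other groups are considered in section 6.

### 1.1. Notation and mixing times

Until section 6, $G=SO(n)$ with $n=2m+1\ge3$, $d=\dim G$, and $\mu$ is Haar measure. Distances are measured by $\rho(g,h)=\|g-h\|_F/\sqrt n$, and $W_1$ is the associated Wasserstein distance. For a measure $\sigma$ on $G$, let $\check\sigma$ be its image under inversion, and let $[\sigma]$ be the induced measure on the eigenangles $0\le\theta_1\le\dots\le\theta_m\le\pi$. A measure is *smooth* if it has a $C^\infty$ density with respect to $\mu$.

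The walk with step law $\nu$ is $X_k=g_1\cdots g_k$, where the $g_i$ are independent with law $\nu$. Its *mixing time at resolution* $\varepsilon\ge0$ is
$$t_\nu(\varepsilon)=\inf\{k:\ X_k\text{ can be coupled with }Y\sim\mu\text{ so that }\mathbb P(\rho(X_k,Y)>\varepsilon)\le 1/4\}.$$
Positive $\varepsilon$ measures weak-$^*$ mixing, and $t_\nu(0)$ is the total variation mixing time. Constants $c,C>0$ may depend on $n$, but never on $\nu$.

The irreducible representations $\pi_\lambda$ of $G$ are indexed by partitions with at most $m$ parts, and can be realized by real orthogonal matrices. Their dimensions satisfy $c|\lambda|\le d_\lambda\le C|\lambda|^d$ for $\lambda\ne0$. Write $\hat\sigma(\lambda)=\int\pi_\lambda\,d\sigma$.

Let $F_p$ be the probability measure with density proportional to $(n+\operatorname{tr}g)^p$. Its Fourier coefficients are scalar and vanish for $|\lambda|>p$. Laplace's method gives $\int\rho(g,I)\,dF_p\le Cp^{-1/2}$.

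## 2. Walks with Haar Eigenvalues

### 2.1. A criterion

**Definition 2.1.** A probability measure $\nu$ is *spectrally Haar* if $[\nu^{*k}]=[\mu]$ for every $k\ge1$. The set of these measures is denoted by $\mathcal S$. A *smooth root* is a probability measure $\sigma$ with a smooth, strictly positive density such that $\sigma^{*k}=\mu$ for some $k$.

The set $\mathcal S$ is weakly compact and is closed under convolution powers. The link between nilpotent Fourier coefficients and roots of Haar measure, used next, goes back to Diaconis and Shahshahani (1986).

**Lemma 2.2.** *A probability measure $\nu$ is spectrally Haar if and only if $\hat\nu(\lambda)$ is nilpotent for all $\lambda\ne0$. In particular, $\nu\in\mathcal S$ if $\nu^{*k}=\mu$ for some $k$. Every $\nu\in\mathcal S$ has the following properties.*

*(a) Every ball of radius $r$ has $\nu$-measure at most $Cr^m$.*

*(b) $W_1(\nu^{*k},\mu)\le Ck^{-1/(2d)}$.*

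*(c) $\nu$ is a weak limit of smooth roots.*

*Proof.* The eigenvalues determine the conjugacy class. Hence $\nu\in\mathcal S$ if and only if $\operatorname{tr}\hat\nu(\lambda)^k=0$ for all $k\ge1$ and $\lambda\ne0$, which is nilpotency.

The eigenangles are Lipschitz functions on $G$ by the Hoffman–Wielandt inequality, and $[\mu]$ has a bounded density. This gives (a). If $k\ge\max_{|\lambda|\le p}d_\lambda$, then $\nu^{*k}*F_p=\mu$, which gives (b). For (c), use $(1-1/p)\,\nu*F_p+\mu/p$. ∎

### 2.2. A benchmark example

For linearly independent $u_1,\dots,u_{n-1}\in\mathbb R^n$, let $\Gamma(u_1,\dots,u_{n-1})$ be the element of $G$ whose first $n-1$ columns are their Gram–Schmidt orthonormalization. Let $\nu_H$ be the law of
$$\Gamma(v,e_1,\dots,e_{n-2}),\qquad v\text{ uniform on the unit sphere}.$$
This is a lower Hessenberg matrix, hence a product of $n-1$ rotations in adjacent coordinate planes. It has the shape of the factor $Q$ in the Jones–Osipov–Rokhlin sampler, with a different law for the angles.

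**Proposition 2.3.** *The law $\nu_H$ is spectrally Haar. Its $k$-th convolution power is singular for $k<n-1$ and equals $\mu$ for $k=n-1$. Moreover, $t_{\nu_H}(\varepsilon)>(1-3\varepsilon)n-3$.*

*Proof.* If $v_k$ is the vector used at step $k$, then the vectors $w_k=X_{k-1}v_k$ are independent and uniform. The map $\Gamma$ commutes with rotations. It is unchanged when an argument is multiplied by a positive number or modified by a combination of earlier arguments. By induction,
$$X_k=\Gamma(w_k,X_{k-1}e_1,\dots,X_{k-1}e_{n-2})=\Gamma(w_k,\dots,w_1,e_1,\dots,e_{n-1-k})$$
for $k\le n-1$. The law of $X_{n-1}$ is therefore left invariant. So it equals $\mu$, and Lemma 2.2 gives $\nu_H\in\mathcal S$.

The formula also shows that $(X_k)_{ij}=0$ for $j>i+k$. There are $Z=\binom{n-k}{2}$ such entries, which proves singularity for $k<n-1$.

For $Y\sim\mu$, let $S$ be the sum of the squares of these entries of $Y$. In any coupling, $\rho(X_k,Y)^2\ge S/n$. Each $Y_{ij}^2$ has mean $1/n$ and variance at most $2/n^2$, and the covariances are at most $2/n^4$. Thus $\mathbb ES=Z/n$ and $\operatorname{Var}S\le3Z/n^2$. For $Z\ge3$, Cantelli's inequality gives
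$$\mathbb P\big(S>Z/(4n)\big)\ge 9/25>1/4.$$
If $k\le(1-3\varepsilon)n-3$, then $Z\ge3$ and $Z\ge4\varepsilon^2n^2$. The last claim follows. ∎

**Remark 2.4.** For one step, the eigenvalue statement is a form of the Hessenberg model of Killip and Nenciu (2004). The walk resembles the subgroup algorithm of Diaconis and Shahshahani (1987), but its steps are identically distributed. This is what allows Lemma 2.2 to be applied.

## 3. A Walk That Never Mixes in Total Variation

The main result is the following.

**Proposition 3.1.** *There is a spectrally Haar law $\nu$ such that, for every $k\ge1$, $\nu^{*k}$ is carried by a Borel set of Hausdorff dimension $m$. In particular,*
$$[\nu^{*k}]=[\mu]\quad\text{and}\quad\|\nu^{*k}-\mu\|_{TV}=1\qquad\text{for all }k\ge1.$$
*Such laws are weakly dense in $\mathcal S$. No spectrally Haar law charges a set of dimension less than $m$.*

The idea is that a coset $uT$ of a maximal torus, multiplied by a coset $Tx$ of the same torus, is again a torus coset. The step law is cut into small pieces. These are then concentrated near torus cosets, at a succession of scales, so that almost every product of $K$ steps is aligned in this way at some scale. Products of $Kd$ steps are kept transversal throughout, which allows the eigenvalue law to be restored exactly at the end. Baire category arguments for sumsets of prescribed dimension are familiar on the circle; see Körner (2008).

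Fix $K\ge1$ and $\zeta\in(0,1)$, and put $L=Kd$. A set has *size less than* $\eta$ if it is a finite union of open balls whose radii satisfy $\sum r_i^{m+\zeta}<\eta$. A finite union of cosets of maximal tori lies in sets of arbitrarily small size.

### 3.1. Transversal tori

Given a maximal torus $T$ and open sets $V_1,\dots,V_K\subset G$, define
$$\mathcal T_1=\{T\},\qquad \mathcal T_{i+1}=\{x^{-1}T'x:\ T'\in\mathcal T_i,\ x\in V_i\}.$$
Call a pair $(T',x)$ *admissible* if $T'\in\mathcal T_i$ and $x\in V_i$ for some $i\le K$.

Call the box $V_1\times\dots\times V_K$ *transversal* if there is $r_0>0$ such that, for any admissible pairs $(T_1,x_1),\dots,(T_L,x_L)$, the map
$$T_1\times\dots\times T_L\to G,\qquad (t_1,\dots,t_L)\mapsto t_1x_1\cdots t_Lx_L \tag{1}$$
is a submersion wherever all $\rho(t_j,I)<r_0$. A box contained in a transversal box is transversal.

**Lemma 3.2.** *For a suitable $T$, almost every $(a_1,\dots,a_K)\in G^K$ lies in a transversal box.*

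*Proof.* Write $\mathfrak t,\mathfrak g$ for the Lie algebras of $T,G$, and put $b_i=a_1\cdots a_{i-1}$. For a word $(i_1,\dots,i_L)\in\{1,\dots,K\}^L$, take $x_j=a_{i_j}$, $T_j=b_{i_j}^{-1}Tb_{i_j}$ and $t_j=I$. The image of the differential of (1), translated to the identity, is
$$\sum_{j=1}^L\operatorname{Ad}\big(a_{i_1}\cdots a_{i_{j-1}}b_{i_j}^{-1}\big)\mathfrak t. \tag{2}$$
By continuity, it suffices that (2) equal $\mathfrak g$ for each of the finitely many words. By analyticity, it suffices to find one point of $G^K$ where this holds.

Take $a_1=\dots=a_K=a$. Then (2) is $\sum_j\operatorname{Ad}(a)^{j-i_j}\mathfrak t$. Some letter occurs at least $d$ times, so there are at least $d$ distinct exponents.

Let $a=\exp(sZ)$, where $Z$ lies in a Cartan subalgebra $\mathfrak t_0$ and the roots take distinct nonzero values on $Z$. Then
$$\mathfrak g_{\mathbb C}=E_0\oplus\dots\oplus E_{d-m},$$
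where $E_0=(\mathfrak t_0)_{\mathbb C}$ and the other summands are lines. On $E_l$, the map $\operatorname{Ad}(a)$ acts as $e^{\mathrm is\omega_l}$, and the real numbers $\omega_l$ are distinct.

For distinct integers $k_0,\dots,k_{d-m}$, the entire function $s\mapsto\det(e^{\mathrm is\omega_lk_j})$ is nonzero at $s=\mathrm i$, where it is a generalized Vandermonde determinant. Choose a real $s$ at which the finitely many relevant determinants are nonzero. Each projection $P_l$ onto $E_l$ is then a linear combination of the powers of $\operatorname{Ad}(a)$ that occur. So the complexification of (2) contains every $P_l\mathfrak t_{\mathbb C}$.

It remains to choose $\mathfrak t=\operatorname{Ad}(g)\mathfrak t_0$ with $P_l\mathfrak t_{\mathbb C}=E_l$ for all $l$. For $l=0$ this holds at $g=I$. For each $l>0$ it holds at some $g$, since the conjugates of $\mathfrak t_0$ cover $\mathfrak g$. By analyticity, almost every $g$ satisfies all these conditions. ∎

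### 3.2. Trapping a product

Fix a transversal box. A *state* is a decomposition $\sigma=\beta_0+\beta_1+\dots+\beta_K$ into positive measures. Here $\beta_0$ is smooth, and for $i\ge1$ the piece $\beta_i$ has compact support in $V_i$ and is of one of two kinds.

1. A *free* piece is smooth.
2. A piece *frozen along* $T'\in\mathcal T_i$ has the form $\phi*\tau$. Here $\tau$ has finite support in $V_i$, and $\phi$ is a probability measure on $T'$ with a smooth density, compactly supported in the open $r_0$-ball about $I$.

A change of state is *small* if the pieces change little in the weak topology and $\sigma^{*L}$ changes little in $C^\infty(G)$. All changes below preserve the mass of each piece.

**Lemma 3.3.** *In every state, $\sigma^{*L}$ is smooth. By an arbitrarily small change of state, a free piece $\beta_i$ can be frozen along any prescribed $T'\in\mathcal T_i$, and a frozen piece can be made free. The other pieces are unchanged.*

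*Proof.* Fix the other pieces, a measure $\phi$ as above, and a compact subset of $V_i$. Put $\beta_i=\phi*\tau$, where $\tau$ is any finite positive measure on this compact set. The first claim is that $\sigma^{*L}$ is smooth and depends continuously on $\tau$, from the weak topology to $C^\infty$.

Expand $\sigma^{*L}$ into words in the pieces. The claim is clear for a word containing one of the fixed smooth pieces. Any other word is an integral of
$$\phi_1*\delta_{x_1}*\cdots*\phi_L*\delta_{x_L}$$
against a product measure in $(x_1,\dots,x_L)$, each factor of which is $\tau$ or a fixed measure. Since (1) is a submersion, the integrand has a density that is jointly smooth in its argument and in $(x_1,\dots,x_L)$. This proves the claim.

To freeze a free piece $\beta_i$, first take $\phi$ so concentrated that $\phi*\beta_i$ is close to $\beta_i$ in $C^\infty$ and is supported in $V_i$. Then keep $\phi$ fixed and approximate $\beta_i$ weakly by a finitely supported $\tau$ on $\operatorname{supp}\beta_i$. To free $\phi*\tau$, approximate $\tau$ by a smooth measure with nearby support. ∎

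**Lemma 3.4.** *Let $1\le j\le K+1$ and $\eta>0$. Consider a state in which $\beta_j,\dots,\beta_K$ are free. Let $\gamma$ be a finite positive measure carried by finitely many cosets $uT'$ with $u\in G$ and $T'\in\mathcal T_j$. By an arbitrarily small change of state, $\beta_j,\dots,\beta_K$ can be replaced by free pieces such that*
$$(\gamma*\beta_j*\cdots*\beta_K)(G\setminus O)<\eta$$
*for a set $O$ of size less than $\eta$. The other pieces are unchanged.*

*Proof.* Use downward induction on $j$. For $j=K+1$, cover the cosets by a set of small size.

For $j\le K$, write $\gamma=\gamma_1+\dots+\gamma_R$, with each $\gamma_l$ carried by one coset, and treat $l=1,\dots,R$ in turn. If $\gamma_l$ is carried by $uT'$, freeze $\beta_j$ along $T'$. Then $\gamma_l*\beta_j$ is carried by finitely many cosets
$$uT'x=ux\,(x^{-1}T'x),\qquad x\in V_j,$$
whose tori belong to $\mathcal T_{j+1}$. The induction hypothesis, applied to $\gamma_l*\beta_j$, changes $\beta_{j+1},\dots,\beta_K$ so that
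$$(\gamma_l*\beta_j*\cdots*\beta_K)(G\setminus O_l)<\eta/R \tag{3}$$
for a set $O_l$ of size less than $\eta/R$.

Since $G\setminus O_l$ is closed, (3) is a weakly open condition on the pieces. Make $\beta_j$ free again and pass to $l+1$, taking all further changes so small that the inequalities already obtained remain true. Finally, put $O=\bigcup_lO_l$. ∎

### 3.3. Restoring the eigenvalue law

Let $\mathcal G(K,\zeta)$ be the set of probability measures $\nu$ with $\nu^{*K}(O)>1-\zeta$ for some $O$ of size less than $\zeta$. It is weakly open.

**Lemma 3.5.** *The set $\mathcal G(K,\zeta)\cap\mathcal S$ is dense in $\mathcal S$.*

*Proof.* By Lemma 2.2(c), it suffices to approximate a smooth root $\sigma$.

By Lemma 3.2, there is a compact set $\Omega\subset G^K$, of $\sigma^{\otimes K}$-measure as close to one as desired, that is covered by finitely many transversal boxes. Use a smooth partition of unity to write
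$$\sigma=\varepsilon_0\mu+\sum_c\beta_c .$$
Here $\varepsilon_0>0$ is small, the sum is finite, and $\beta_c$ is a smooth positive measure supported in a small open ball $V_c$. If the balls are small enough, every box $V_{c_1}\times\dots\times V_{c_K}$ that meets $\Omega$ is transversal.

Call $(c_1,\dots,c_K)$ *good* if its entries are distinct and its box meets $\Omega$. In the expansion of $\sigma^{*K}$, all other terms have total mass at most
$$K\varepsilon_0+K^2\max_c\beta_c(G)+\sigma^{\otimes K}(G^K\setminus\Omega).$$
Arrange that this is less than $\zeta/3$.

Apply Lemma 3.4 to each good tuple in turn, with $j=1$, $\gamma=\delta_I$, and $\beta_0$ the sum of the remaining terms. Take each round small enough to preserve the inequalities from earlier rounds. The result is a smooth probability measure $\sigma'\ge\varepsilon_0\mu$ with
$$\sigma'^{*K}(O)>1-2\zeta/3$$
for some $O$ of size less than $\zeta$. With $\varepsilon_0$ fixed, $\sigma'$ can be taken arbitrarily close to $\sigma$ weakly, and $\sigma'^{*L}$ arbitrarily close to $\sigma^{*L}$ in $C^\infty$.

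Choose a multiple $L'$ of $L$ with $\sigma^{*L'}=\mu$. Then $\sigma'^{*L'}-\mu$ is arbitrarily small in $C^\infty$. The spectral radius $r_\lambda$ of $\hat\sigma'(\lambda)$ is at most $\|\hat\sigma'(\lambda)^{L'}\|^{1/L'}$. Hence, for any fixed $A$, the quantity $\sup_{\lambda\ne0}|\lambda|^Ar_\lambda$ is arbitrarily small. So is $\sum_{\lambda\ne0}d_\lambda^2r_\lambda$.

A real matrix of spectral radius $r$ is within $4r$, in operator norm, of a real nilpotent matrix. To see this, use its real Schur form. A $2\times2$ diagonal block has determinant at most $r^2$, so in a suitable orthonormal basis its first column has norm at most $r$. Its trace has modulus at most $2r$, so its last diagonal entry has modulus at most $3r$. Deleting these three entries in each such block, and deleting all $1\times1$ diagonal blocks, leaves a strictly upper triangular matrix.

There are therefore real matrices $M_\lambda$, with $\|M_\lambda\|\le4r_\lambda$, such that $\hat\sigma'(\lambda)-M_\lambda$ is nilpotent. Define
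$$h(g)=\sum_{\lambda\ne0}d_\lambda\operatorname{tr}\big(M_\lambda\pi_\lambda(g^{-1})\big).$$
This real function has mean zero and Fourier coefficients $M_\lambda$, and $\|h\|_\infty\le4\sum_{\lambda\ne0}d_\lambda^2r_\lambda$.

Once $\|h\|_\infty<\min\{\varepsilon_0,\zeta/(3K)\}$, the measure $\nu=\sigma'-h\mu$ is a probability measure in $\mathcal G(K,\zeta)$. It lies in $\mathcal S$ by Lemma 2.2, and it is arbitrarily close to $\sigma$. ∎

*Proof of Proposition 3.1.* By Baire's theorem, $\mathcal S\cap\bigcap_{K,J\ge1}\mathcal G(K,2^{-J})$ is dense in $\mathcal S$. Take $\nu$ in this set, fix $K$, and let $O_J$ be the corresponding open sets. By the Borel–Cantelli lemma, $\nu^{*K}$ is carried by $\bigcup_{J_0}\bigcap_{J\ge J_0}O_J$. Each of these intersections has zero $s$-dimensional Hausdorff content for every $s>m$, so the union has dimension at most $m$. The lower bound on the dimension follows from Lemma 2.2(a) and the mass distribution principle. ∎

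**Remark 3.6.** Passing to weak limits of couplings shows that $t_\nu(\varepsilon)\to t_\nu(0)$ as $\varepsilon\to0$, and that $\{\nu:t_\nu(\varepsilon)\le k\}$ is weakly closed. Thus $t_\nu(\varepsilon)\to\infty$ for the walks of Proposition 3.1. For a given $\varepsilon$, such a walk chosen near $\nu_H$ also satisfies $t_\nu(\varepsilon)>(1-3\varepsilon)n-3$.

## 4. Beyond the Eigenvalues

Against the walks of Proposition 3.1, any test based on the eigenvalues of the endpoints of independent runs has power equal to its size. This holds for all sample sizes and run lengths. The test $U_{z,q}^{(N)}$ is consistent, so it eventually rejects each fixed $\nu^{*k}\ne\mu$. No sample size chosen in advance is sufficient, however.

**Corollary 4.1.** *Fix $\eta>0$, a sample size $N$, and finitely many tests on $G^N$ whose rejection regions have Haar-null boundary. There is a walk as in Proposition 3.1 against which the power of each test is within $\eta$ of its size, after every number of steps.*

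*Proof.* The rejection probabilities are weakly continuous at $\mu$, and $W_1(\nu^{*k},\mu)\le W_1(\nu,\mu)$. Choose $\nu$ close to $\mu\in\mathcal S$. ∎

Both benchmark walks of Sepehri (2019) are reversible, that is, $\nu=\check\nu$. A symmetric nilpotent matrix is zero, so $\mu$ is the only reversible element of $\mathcal S$. This rigidity disappears as soon as any error is tolerated.

**Proposition 4.2.** *For every $\eta>0$ there is a reversible law $\nu$, with $W_1(\nu,\mu)<\eta$, all of whose convolution powers are carried by sets of Hausdorff dimension at most $m$, and such that*
$$\sup_{g\in G}\big\|[\nu*\delta_g]-[\mu]\big\|_{TV}<\eta .$$

Conditioning on all factors but one shows that the eigenvalue law is then within $\eta$ of $[\mu]$ after every step, from every starting point. The same holds for the ratio $X_kX_k'^{-1}$ of two independent runs.

For a signed measure $\tau$, put $\|\tau\|_*=\sup_g\|[\tau*\delta_g]\|_{TV}$. This seminorm is weakly lower semicontinuous. Also $\|\check\tau\|_*=\|\tau\|_*$, because $x^{-1}g$ and $xg^{-1}$ have the same eigenvalues.

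**Lemma 4.3.** *Let $\phi$ be a probability measure with a smooth density on a maximal torus $T'$. If positive measures $\tau_j$ converge weakly to a smooth measure $\beta$, then $\|\phi*\tau_j-\phi*\beta\|_*\to0$.*

*Proof.* Let $\Psi:G\to\mathbb R^m$ list the first $m$ nontrivial coefficients of the characteristic polynomial. These determine the eigenangles. The Jacobian of $t\mapsto\Psi(tx)$ on $T'$ is analytic in $(t,x)$ and does not vanish identically at $x=I$. Hence, for almost every $x$, it is nonzero for almost every $t$. At such $x$, the inverse function theorem and a partition of unity show that $\Xi(x)=[\phi*\delta_x]$ is continuous in total variation.

If $g_j\to g$, then both $\tau_j*\delta_{g_j}$ and $\beta*\delta_{g_j}$ converge weakly to the smooth measure $\beta*\delta_g$. By Skorokhod's representation and bounded convergence, the integrals of $\Xi$ against these two sequences have the same limit in total variation. Compactness of $G$ completes the proof. ∎

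*Proof of Proposition 4.2.* The metric $W_1(\sigma,\sigma')+\|\sigma-\sigma'\|_*$ on probability measures is complete, by lower semicontinuity. Let $\mathcal R$ be the closure of the smooth reversible laws in this metric. It suffices to show that each $\mathcal G(K,\zeta)\cap\mathcal R$ is dense in $\mathcal R$. Baire's theorem then gives $\nu$ near $\mu$, as before.

Write a smooth reversible law as $\sigma=\sum_c(\beta_c+\check\beta_c)$, with smooth positive pieces of small mass. In the expansion of $\sigma^{*K}$, the words that repeat an index $c$ have small total mass. For each other word in turn, run the induction of Lemma 3.4 on its $K$ factors, with all $V_i=G$. Whenever a piece changes, change its inverse accordingly.

No control of $\sigma^{*L}$ is needed here, so transversality plays no role. Instead, note that freezing a smooth piece $\beta$ and later freeing it replaces $\beta$ by $\phi*\tau'$. First $\phi$ is chosen with $\phi*\beta$ close to $\beta$ in total variation. After that, $\tau'$ can be taken arbitrarily close to $\beta$ weakly. By Lemma 4.3, the net change is arbitrarily small in $\|\cdot\|_*$. The induction therefore ends with a smooth reversible element of $\mathcal G(K,\zeta)$, as close to $\sigma$ as desired. ∎

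## 5. The Rate of Weak-$^*$ Mixing

By Lemma 2.2(b), a spectrally Haar walk converges weakly. A spectral gap would give $t_\nu(\varepsilon)=O(\log(1/\varepsilon))$, which is the best possible order for finitely supported steps. This section shows that the true bound is far smaller.

Define $A_1(i)=2^i$, and let $A_{r+1}(i)$ be the $i$-fold iterate of $A_r$ applied to $1$. Put
$$\alpha_r(x)=\min\{i\ge1:A_r(i)\ge x\}.$$
Thus $\alpha_1$ is the logarithm and $\alpha_2$ is the iterated logarithm $\log^*$. For positive integers $i,j$,
$$A_r(i+j)\ge A_r(i)A_r(j). \tag{4}$$
This is clear for $r=1$. For $r\ge2$ it follows from $A_r(i+1)\ge2^{A_r(i)}\ge A_r(i)^2$.

**Proposition 5.1.** *For every $r\ge1$ there is $C=C(n,r)$ such that*
$$t_\nu(\varepsilon)\le C\,\alpha_r(1/\varepsilon)\qquad\text{for all }\nu\in\mathcal S\text{ and }0<\varepsilon<1.$$

By Remark 3.6, the right side cannot be replaced by a constant.

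The main task is to keep the walk away from subvarieties at all scales down to $\varepsilon$, outside a single exceptional event. Let $\mathcal P_D$ be the set of real polynomials on $G$, of degree at most $D$ in the matrix entries, with supremum norm one. For fixed $D$ these are uniformly Lipschitz.

**Definition 5.2.** Let $S\subset[2,\infty)$ be finite. A probability measure $\sigma$ is *$(D,C,S,\eta)$-spread* if there is a positive measure $\beta\le\sigma$, of mass at least $1-\eta$, such that
$$\beta(|P|\le q^{-C})\le q^{-2}\qquad\text{for all }q\in S,\ P\in\mathcal P_D.$$

### 5.1. From coarse scales to fine scales

Fix $D\ge1$; constants in this subsection may depend on it. Let $\pi(g)=(1\oplus g)^{\otimes D}$. Let $\mathcal A$ be the real algebra spanned by $\pi(G)$, with the Frobenius norm, and put $s=\dim\mathcal A$. Each $P\in\mathcal P_D$ equals $b\,\ell\circ\pi$ for a unit linear functional $\ell$ on $\mathcal A$ and a number $b\ge c$.

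The first lemma adapts a convex-body selection argument from harmonic analysis; see Christ (2011).

**Lemma 5.3.** *Let $\nu$ be a probability measure on $G$, and let $p,\delta,\theta\in(0,1)$. There are finitely many disjoint Borel sets $E$, covering all but mass $p$, such that $\nu(E)\ge cp\,\delta^{s\theta}$ and*
$$\nu\big(x\in E:|\ell(\pi(x))|\le u\big)\le C\Big(\frac{u}{\sup_E|\ell\circ\pi|}\Big)^{\theta}\nu(E)$$
*for all unit functionals $\ell$ and all $u\ge\delta$.*

*Proof.* Let $B_E$ be the $\delta$-neighborhood of the convex hull of $\pm\pi(E)$. For nonempty $E$, its volume lies between $c\delta^s$ and $C$. While the uncovered set has mass greater than $p$, choose within it a set $E$ that maximizes $\nu(E)/\operatorname{vol}(B_E)^\theta$ up to a factor two. Comparison with the whole uncovered set gives the lower bound on $\nu(E)$, so the process stops.

Let $E'$ be the sublevel set in the statement, and let $h=\sup_E|\ell\circ\pi|$. Then $B_{E'}\subset B_E\cap\{|\ell|\le2u\}$. The central section of $B_E$ is the largest one parallel to $\ker\ell$, and $B_E$ contains a double cone of height $h$ over it. Hence $\operatorname{vol}B_{E'}\le(2su/h)\operatorname{vol}B_E$. Near-maximality of $E$ gives the claim. ∎

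The next lemma separates single steps by blocks that are already spread at coarse scales. De Saxcé (2017) uses a similar interleaving, with fixed separating elements, to escape from subgroups.

**Lemma 5.4.** *Put $D'=2sD$. There is $C_0=C_0(n,D)\ge2$ with the following property. Suppose that $\nu\in\mathcal S$ and that $\nu^{*k}$ is $(D',C',S',\eta)$-spread, with $C'\ge1$. Let $S\subset[C_0,\infty)$ be finite, and let $\psi:S\to S'$ satisfy $\psi(q)^{sC'}\le q$. Then $\nu^{*s(k+1)}$ is $(D,C_0,S,\eta')$-spread, where*
$$\eta'=s\eta+2s\sum_{q\in S}\psi(q)^{-2}.$$

*Proof. Step 1: a nonzero polynomial.* Let $\mathcal Z$ be the closure of the set of matrices $(\pi(h)-I)/\|\pi(h)-I\|$ with $h\ne I$. Its additional points have the form $d\pi(Y)$ with $0\ne Y\in\mathfrak g$. Given $Z_i\in\mathcal Z$ and $z_i\in G$, define for $a\in G^s$ and $J\subset\{1,\dots,s\}$
$$M_J(a)=\prod_{i=1}^s\pi(a_i)\,Z_i^{\mathbf 1(i\in J)}\,\pi(z_i),\qquad \Delta_0(a)=\det\sum_JM_J(a)\otimes M_J(a).$$
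Here $M\otimes M$ is the rank-one operator on $\mathcal A$ determined by $M$. The polynomial $\Delta_0$ has degree at most $D'$ in each $a_i$. It is positive exactly when the $M_J(a)$ span $\mathcal A$.

This happens for some $a$. Indeed, the elements $b_i=a_1z_1\cdots a_{i-1}z_{i-1}a_i$ can be chosen freely. Up to an invertible right factor, the span is $\mathcal W_s$, where
$$\mathcal W_0=\mathbb RI,\qquad \mathcal W_i=\mathcal W_{i-1}+\mathcal W_{i-1}\,\pi(b_i)Z_i\pi(b_i)^{-1}.$$
Suppose that no choice of $b_i$ enlarges $\mathcal W_{i-1}$. Then this space is right invariant under all conjugates of $\pi(h)$, or of $d\pi(Y)$. Since $G$ and $\mathfrak g$ are simple, it is invariant under $\pi(G)$, and so equals $\mathcal A$. Thus $s$ steps suffice.

By compactness of $(\mathcal Z\times G)^s$, $\sup_a\Delta_0\ge c$ uniformly. Put $\Delta=\Delta_0/\sup_a\Delta_0$.

*Step 2: the exceptional set.* Let $\beta\le\nu^{*k}$ witness the hypothesis. Give $(a,x)\in G^s\times G^s$ the measure $\beta^{\otimes s}\otimes\nu^{\otimes s}$, which has mass at least $1-s\eta$. For each $q\in S$, apply Lemma 5.3 with
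$$p=q^{-2},\qquad\theta=1/(2s^2),\qquad\delta=q^{-(12s^3+4s+4)}.$$
By Lemma 2.2(a), each resulting set $E$ contains points $z,z'$ with
$$\|\pi(z')-\pi(z)\|\ge w:=cq^{-2}\delta^{1/(2s)},$$
where $w\le1$. Fix such points, and let $Z\in\mathcal Z$ be the normalization of $\pi(z'z^{-1})-I$. Each tuple $(E_1,\dots,E_s)$ of these sets now determines a polynomial $\Delta$.

Discard $(a,x)$ if some $x_i$ is uncovered, or if $\Delta(a)\le1/q$ for the tuple with $x_i\in E_i$. The first event has measure at most $sq^{-2}$.

For the second, start from a point where $\Delta=1$ and replace its coordinates by $a_1,\dots,a_s$, one at a time. By hypothesis, each replacement retains more than a fraction $\psi(q)^{-C'}$ of the value, outside measure $\psi(q)^{-2}$. So the second event has measure at most $s\psi(q)^{-2}$. After discarding for every $q\in S$, the remaining mass is at least $1-\eta'$.

*Step 3: the remainder is spread.* Push the remaining measure forward by $(a,x)\mapsto a_1x_1\cdots a_sx_s$. The image is dominated by $\nu^{*s(k+1)}$.

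Fix $q$, a unit functional $\ell$, a tuple $(E_1,\dots,E_s)$, and $a$ with $\Delta(a)>1/q$. The least eigenvalue of $\sum_JM_J\otimes M_J$ is at least $c/q$, so $|\ell(M_J)|\ge c/q$ for some $J$. Expanding the differences $Z_i\pi(z_i)$ gives points $y_i\in\{z_i,z_i'\}$ with
$$|\ell(\pi(a_1y_1\cdots a_sy_s))|\ge h_0:=cw^s/q.$$
Put $h_i=h_0q^{-3i/\theta}$. The choice of $\delta$ gives $h_s\ge cq\delta\ge\delta$ for large $q$.

Now replace $y_i$ by $x_i\sim\nu(\cdot\mid E_i)$, one at a time. At each stage the expression is a unit linear functional of $\pi(x_i)$. If its previous absolute value was at least $h_{i-1}$, then by Lemma 5.3 the new one exceeds $h_i$, except with probability $Cq^{-3}$.

Hence, for $P=b\,\ell\circ\pi\in\mathcal P_D$, one has $|P(a_1x_1\cdots a_sx_s)|\ge c\delta$ except with probability $Csq^{-3}$. If $C_0$ is large enough, then $c\delta>q^{-C_0}$ and $Csq^{-3}\le q^{-2}$. Integration over $a$ and summation over the tuples complete the proof. ∎

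### 5.2. Iteration

Constants may now depend on $r$.

**Lemma 5.5.** *For every $r\ge1$ there are $C,\kappa>0$ with the following property. For every $\nu\in\mathcal S$ and integer $M\ge2$, there are $k\le CM^C$ and a probability measure $\beta\le2\nu^{*k}$ such that*
$$\beta(|P|\le u)\le Cu^\kappa\qquad\text{for all }P\in\mathcal P_2,\ u\ge1/A_r(M).$$

*Proof.* Put $D_1=2$ and $D_{j+1}=D_j'$. For $j\le r$, let $s_j$ and $C_j$ be the constants $s$ and $C_0$ of Lemma 5.4 for the degree $D_j$.

For $P\in\mathcal P_{D_{r+1}}$ one has $\mu(|P|\le u)\le Cu^c$. Indeed, in Euler angles $\mu$ has a bounded density and $P$ is a trigonometric polynomial of bounded degree, so the one-variable sublevel estimate can be iterated. Lemma 2.2(b) then gives
$$\nu^{*k}(|P|\le u)\le Cu^c+Ck^{-1/(2d)}/u.$$
So, for a large integer $C_{r+1}$ and $k=M^{C_{r+1}}$, the law $\nu^{*k}$ is $(D_{r+1},C_{r+1},S_{r+1},0)$-spread, where $S_{r+1}=\{2,\dots,M\}$.

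Apply Lemma 5.4 for $j=r,r-1,\dots,1$, with
$$S_j=\{A_j(i):i\ge i_j\}\cap[1,A_r(M)].$$
The integers $i_r,\dots,i_1$ are chosen large, in this order, independently of $M$.

For $j=r$, take $\psi(A_r(i))=i$. This is permitted when $i_r$ is large, and $\sum_q\psi(q)^{-2}\le2/i_r$.

For $j<r$, put $B=\lceil s_jC_{j+1}\rceil$. Let $\psi(q)$ be the largest number $y=A_{j+1}(i)$, with $i\ge i_{j+1}$, such that $y^B\le q$. It exists when $i_j$ is large, and it belongs to $S_{j+1}$. The next value of $A_{j+1}$ after $y$ is $A_j(y)$. So $\psi(q)=y$ implies, by (4),
$$q<A_j(y)^B\le A_j(By).$$
At most $By$ elements of $S_j$ are therefore sent to $y$. The possible values of $y$ are distinct powers of two, so
$$\sum_{q\in S_j}\psi(q)^{-2}\le\frac{2B}{\min\psi}.$$
This tends to zero as $i_j\to\infty$, uniformly in $M$.

The $s_j$ were fixed in advance, so the total loss can be made at most $1/2$. Thus $\nu^{*k}$ is $(2,C_1,S_1,1/2)$-spread for some $k\le CM^C$. The set $S_1$ contains every power of two between a constant and $A_r(M)$. Normalizing the witnessing measure proves the lemma with $\kappa=2/C_1$. ∎

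### 5.3. Flattening

The remaining step follows the method of Bourgain and Gamburd (2008). Use a bi-invariant Riemannian metric, which is equivalent to $\rho$. Let $P_\delta$ be the uniform law on the $\delta$-ball about $I$. Put $\omega_\delta=\omega*P_\delta$, and let $H^{(u)}$ denote the $u$-neighborhood of $H$.

**Lemma 5.6** (Benoist and de Saxcé, 2016, Lemma 2.5). *Given $a,\kappa>0$, there is $e>0$ such that the following holds for all sufficiently small $\delta$. Let $\omega$ be a symmetric probability measure with $\|\omega_\delta\|_2^2\ge\delta^{-a}$. Suppose that $\omega*\omega(H^{(u)})\le\delta^{-e}u^\kappa$ for all $u\ge\delta$ and all proper closed connected subgroups $H$. Then $\|\omega_\delta*\omega_\delta\|_2\le\delta^{e}\|\omega_\delta\|_2$.*

*Proof of Proposition 5.1.* Take $k$ and $\beta$ from Lemma 5.5, with $M$ large, and put $Q=A_r(M)$.

Let $H$ be a proper closed connected subgroup, with Lie algebra $\mathfrak h$. If $H$ is trivial, enlarge it to a circle. Choose nonzero $Y\in\mathfrak h$ and $Y'\perp\mathfrak h$. The quadratic polynomial $x\mapsto\langle\operatorname{Ad}(xg^{-1})Y,Y'\rangle$ vanishes on $Hg$. It is not identically zero, since the adjoint representation is irreducible. Hence $\beta((Hg)^{(u)})\le Cu^\kappa$ for $u\ge1/Q$. The same bound holds for $(\beta*\tau)(H^{(u)})$, for every probability measure $\tau$.

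Let $\delta\ge1/Q$ be small. Apply Lemma 5.6, with $a=1/2$, successively to $\omega_0=\beta*\check\beta$ and $\omega_{j+1}=\omega_j*\omega_j*P_\delta$. Initially $\|(\omega_0)_\delta\|_2^2\le C\delta^{-d}$, and convolution does not increase the norm. So there is a constant $J$ with
$$\big\|(\beta*\check\beta*P_\delta)^{*2^J}\big\|_2^2\le\delta^{-1/2}.$$
For $\delta=c/|\lambda|$, the scalar $\hat P_\delta(\lambda)$ is at least $1/2$. Parseval's identity and $d_\lambda\ge c|\lambda|$ give a constant $\lambda_0\ge2$ such that
$$\|\hat\beta(\lambda)\|\le|\lambda|^{-c}\qquad\text{for }\lambda_0\le|\lambda|\le cQ. \tag{5}$$

Choose a constant $R$ with $\sum_{|\lambda|\ge\lambda_0}d_\lambda^2|\lambda|^{-2cR}\le1/100$. Each block of $k$ steps can be regarded as drawn from $\beta$ with probability $1/2$. So, among a suitable constant number of blocks, at least $R$ are drawn from $\beta$ with probability at least $9/10$. Append $\max_{|\lambda|<\lambda_0}d_\lambda$ further steps. By nilpotency, these annihilate all coefficients with $0<|\lambda|<\lambda_0$.

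Let $\omega$ be the law of the endpoint, conditioned on the event above, and put $p=\lfloor cQ\rfloor$. By (5) and Parseval's identity,
$$\|\omega*F_p-\mu\|_{TV}\le1/20.$$
Also, $F_p$ gives mass at least $9/10$ to a ball of radius $CQ^{-1/2}$ about $I$. The three errors sum to $1/4$, so
$$t_\nu\big(CA_r(M)^{-1/2}\big)\le CM^C.$$

By (4), the choice $M=2\alpha_r(1/\varepsilon)+C$ gives $t_\nu(\varepsilon)\le C\alpha_r(1/\varepsilon)^C$. Finally, if $\alpha_{r+1}(x)=i\ge3$, then $\alpha_r(x)>A_{r+1}(i-2)\ge2^{i-2}$. The bound just proved for $r+1$ therefore implies the proposition for $r$. ∎

## 6. Other Compact Groups

The construction of section 2.2 does not use the parity of $n$. Over the complex numbers and the quaternions, Gram–Schmidt applied to $(v,e_1,\dots,e_{n-1})$ gives walks on the unitary and symplectic groups that are exactly uniform after $n$ steps. They therefore have Haar eigenvalues after every step.

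Proposition 3.1 holds for all nonabelian connected compact classical groups, with $m$ equal to the rank. In Definition 2.1, eigenvalues are replaced by conjugacy classes, and $F_p$ is defined with the real part of the trace. Sections 3.1 and 3.2 are unchanged.

The only other point is that the correction $h$ in Lemma 3.5 must be real. For a pair of inequivalent conjugate representations, use the complex Schur form on one and the conjugate correction on the other. For a representation of quaternionic type, use the quaternionic Schur form.

Propositions 4.2 and 5.1 are asserted only for the odd orthogonal groups.

## 7. Discussion

On $SO(n)$ with $n$ odd, perfect agreement of the eigenvalues with the Haar law at every step gives no bound on the total variation mixing time. It is compatible with every convolution power having the least possible dimension. It does certify weak-$^*$ mixing. The worst-case time at resolution $\varepsilon$ is unbounded as $\varepsilon\to0$, but is $O(\alpha_r(1/\varepsilon))$ for every $r$. At a fixed resolution $\varepsilon<1/3$, it grows at least linearly in $n$.

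The walks of Propositions 3.1 and 4.2 are not explicit, and Proposition 5.1 shows that after many steps the singularity of the first is visible only at extremely fine scales. The walk of Proposition 2.3 is explicit, and its failure is macroscopic. Two questions remain open: whether the worst-case growth in $\varepsilon$ is exactly that of the inverse Ackermann function, and whether the worst-case time at fixed resolution is polynomial in $n$.
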